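\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\KL}{\mathsf D_{\rm KL}}
\newcommand{\Suff}{\mathrm{Suff}}
\newcommand{\Excess}{\mathsf{Excess}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\mb}{\overline m}
\newcommand{\mone}{\underline m}
\newcommand{\Db}{\overline D}
\newcommand{\Bp}{B_\psi}
\newcommand{\im}{{\rm im}}
\newcommand{\tx}{{\rm tx}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\softmax}{\mathrm{softmax}}
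\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Log}{\mathrm{Log}}

\title{A Short Proof of the Sample Complexity Bound for\\
Contrastive Pre-training in Hierarchical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive pre-training supplies the encoders on which many multimodal generative models are built. Oko, Lin, Cai, and Mei showed that when images and text follow a joint hierarchical model, transformers trained on the contrastive loss become approximately sufficient statistics after polynomially many samples. This paper gives a short, self-contained proof of their theorem. We derive the passage from excess risk to sufficiency from Lagrange's identity. We implement belief propagation with constant-width ReLU networks that interpolate the exponential and the logarithm, using neither Taylor expansions nor multiplication subnetworks. A single likelihood ratio inequality then controls both the approximation error and the generalization error. The argument also gives an explicit constant in the sufficiency bound and improves the rate from $n^{-1/2}$ to $n^{-1}$.
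\end{abstract}

\section{Introduction}

Text-to-image generators and vision-language models commonly start from a pair of encoders obtained by contrastive language-image pre-training (CLIP) \cite{clip}. Oko, Lin, Cai, and Mei \cite{OLCM} gave a statistical account of this practice. Their main result, Theorem~5 of that paper, concerns image-text pairs generated by two trees with a common root, of height $L$, with $S$ states and at most $\mb$ children per node. It states that transformers of polynomial size, fitted by empirical risk minimization (ERM) on $n$ batches, have CLIP excess risk
\begin{equation}\label{eq:target}
\tO\Big(\sqrt{S^2L^{11}\mb^2/n}\Big),
\end{equation}
and that the learned encoders are consequently approximately sufficient. The bound is polynomial in $L$, although an input may have $\mb^L$ coordinates.

The proof in \cite{OLCM} is long, and its hardest parts answer two questions:
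\begin{itemize}
\item[1)] \textit{Why does a small excess risk at a finite batch size imply approximate sufficiency?} The original argument expands the risk around its minimizer. It requires a strong convexity estimate, a bound on third derivatives, and a comparison of three laws for a pair of resampled texts.
\item[2)] \textit{Why can a small ReLU network perform a step of belief propagation to exponential accuracy?} The original argument cuts the domains of $\exp$ and $\log$ into pieces, takes a Taylor expansion on each piece, and assembles the expansions from networks that approximate monomials.
\end{itemize}

We give a short answer to each. In Section~\ref{sec:suff}, we interpolate between densities rather than between scores. The excess risk then becomes an \textbf{integrated sum of squares}, and one use of Jensen's inequality compares it with the sufficiency at every batch size. In Section~\ref{sec:jghm}, we prove the main theorem. Its key step is that the hat functions of a grid, when \textbf{summed by index modulo three}, obey a closed recursion under halving of the mesh. This yields exact networks for the piecewise linear interpolants of $\exp$ and $\log$. Beyond elementary inequalities, the only outside result we use is Bernstein's inequality.

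\section{Related literature}

\paragraph{Theory of the contrastive loss.}
The InfoNCE loss is a conditional log-likelihood for the position of the paired sample \cite{oord,MC}. Additive comparisons with its large-batch limit appear in \cite{WI,whiteley}. The multiplicative comparison is Proposition~1 of \cite{OLCM}, and \cite{LM} extends the sufficiency framework to data augmentation and to other divergences. We know of no other proof of \eqref{eq:target}. We keep the model and the architecture of \cite{OLCM}, together with its overall plan: feed-forward layers apply the edge maps of belief propagation, attention adds the messages, and the class is covered by counting parameters. The use of belief propagation in this way goes back to \cite{mei}.

\paragraph{Importance resampling and fast rates.}
The Jensen step in Proposition~\ref{prop:suff}, and its constant, are those of Andrieu, Lee, and Vihola \cite[Section 4]{ALV} for iterated sampling importance resampling. We transfer their estimate to the CLIP loss by the standard device of writing the KL divergence as an integral of $\chi^2$ divergences. Deriving a fast rate from an exponential moment of the excess loss is also standard; see \cite{fast}.

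\paragraph{ReLU networks for elementary functions.}
Yarotsky \cite{yarotsky} computes the dyadic interpolants of $t^2$ by adding one sawtooth per layer, and \cite{refinable} treats refinable functions at fixed width. Closest to our Lemma~\ref{lem:explog} is the work of Huybrechs \cite{huybrechs}, who approximates the exponential without multiplication by folding and unfolding, at a width proportional to the depth. Our recursion runs in one direction, has constant width, and handles the logarithm by the same formulas. The exchange of weight size for depth in Lemma~\ref{lem:rescale} is well known; see \cite{EPGB}.

\section{From excess risk to sufficiency}\label{sec:suff}

Let $(x,y)\sim\P$ be an image-text pair on discrete spaces, and write
\[
r(x,y)=\frac{\P(x,y)}{\P(x)\P(y)},\qquad f_\star=\log r .
\]
On a batch $(x_k,y_k)_{k\in[K]}$ of $K\ge2$ independent pairs, the CLIP loss of a similarity score $f$ is
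\begin{equation}\label{eq:loss}
\cL_f=-\frac1K\sum_{k=1}^K\bigg[\log\frac{e^{f(x_k,y_k)}}{\sum_j e^{f(x_k,y_j)}}+\log\frac{e^{f(x_k,y_k)}}{\sum_j e^{f(x_j,y_k)}}\bigg].
\end{equation}
The excess risk is $\Excess_K(f)=\E\cL_f-\E\cL_{f_\star}$.

\begin{definition}[Approximate sufficiency \cite{OLCM}]
For a score $f$, let $\P_f(y|x)\propto e^{f(x,y)}\P(y)$ and $\P_f(x|y)\propto e^{f(x,y)}\P(x)$, and set
\[
\Suff(f)=\E_x\KL\big(\P(\cdot|x)\,\|\,\P_f(\cdot|x)\big)+\E_y\KL\big(\P(\cdot|y)\,\|\,\P_f(\cdot|y)\big).
\]
For an image encoder, set $\Suff(\mathsf E_\im)=\E_x\KL\big(\P(\cdot|x)\,\|\,\P(\cdot|\mathsf E_\im(x))\big)$, and likewise for a text encoder $\mathsf E_\tx$.
\end{definition}

The next condition is implied by Assumption~1 of \cite{OLCM}.

\begin{assumption}[Bounded score]\label{ass:score}
The function $f_\star$ is bounded, and for some $c_1\ge1$ we have $r\le c_1$ and $|f|\le\log c_1$.
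\end{assumption}

\begin{proposition}[Excess risk and sufficiency are comparable]\label{prop:suff}
Under Assumption~\ref{ass:score}, for every $K\ge2$,
\[
\Excess_K(f)\le\Suff(f)\le\Big(1+\frac{2c_1^2-1}{K-1}\Big)\Excess_K(f).
\]
If $f(x,y)$ is a function of $(\mathsf E_\im(x),\mathsf E_\tx(y))$, then also $\Suff(\mathsf E_\im)+\Suff(\mathsf E_\tx)\le\Suff(f)$.
\end{proposition}

The proof is in Appendix~\ref{app:suff}. The two bounds give $\Excess_K(f)\to\Suff(f)$ as $K\to\infty$, so they contain both assertions of \cite[Proposition 1]{OLCM}.

\section{Learning CLIP encoders in hierarchical models}\label{sec:jghm}

Throughout, $C$ denotes an absolute constant that may change from line to line, and $\tO$ hides polynomial factors in $\log(2\mb SLn\Bp)$.

\paragraph{The joint generative hierarchical model.}
Each modality has a tree of height $L$, whose nodes at level $\ell$ are the strings in $[m_1]\times\dots\times[m_\ell]$. The two trees share their root, whose state has law $\pi$ on $[S]$. If a node at level $\ell-1$ has state $s$, its children receive the states $(a_\iota)_{\iota\in[m_\ell]}$ with probability $\prod_\iota\psi^{(\ell)}_\iota(s,a_\iota)$, independently across nodes and trees. The leaf states form the image $x$ and the text $y$. Branching numbers and kernels may differ between the trees, and we suppress this in the notation. Let $\mb$ be the largest branching number, and let $\mone$ be the larger of the two values of $m_1$. The product form above is Assumption~4 of \cite{OLCM}, and the following is its Assumption~5.

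\begin{assumption}[Bounded kernels]\label{ass:kernel}
All entries of $\pi$ and of the matrices $\psi_\iota^{(\ell)}$ lie in $[1/\Bp,\Bp]$.
\end{assumption}

\paragraph{The neural network architecture.}
An encoder has one token of dimension $D=2SL+2L+1$ for each leaf $v=(v_1,\dots,v_L)$. The token holds the symbol $x_v$, the position codes
\[
p_{m_\ell}(v_\ell)=\big(\sin(2\pi v_\ell/m_\ell),\,\cos(2\pi v_\ell/m_\ell)\big),\qquad\ell\in[L],
\]
and $2L$ registers $\mathsf h^{(0)},\dots,\mathsf h^{(L-1)},\mathsf q^{(1)},\dots,\mathsf q^{(L)}\in\R^S$, which start at zero. The matrix $H$ of tokens passes through $L$ blocks, numbered $\ell=L,\dots,1$, each of the form
\[
Q=H+\mathrm{FF}(H),\qquad H\leftarrow\mathrm{normalize}\big(Q+W_VQ\,\softmax_{\rm col}(Q^{\sf T}W_K^{\sf T}W_QQ)\big).
\]
Here $\mathrm{FF}$ is a token-wise ReLU network with $J$ hidden layers of width $D'$, whose biases are stored as the last columns of its matrices. The map $\mathrm{normalize}$ subtracts from each register in a fixed collection its largest entry; our proof works for any collection. The output $\NN(x)$ is the register $\mathsf h^{(0)}$ of the last token. Two encoders and a vector $w\in\R^S$ define the score
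\begin{equation}\label{eq:score}
f_\theta(x,y)=\log\mathsf{trun}\Big(\sum_{s\in[S]}w_s\,\softmax(\NN_\im(x))_s\,\softmax(\NN_\tx(y))_s\Big),
\end{equation}
where $\mathsf{trun}$ is the projection onto $[e^{-\beta},e^\beta]$ for a truncation level $\beta$.

\paragraph{The ERM estimator.}
Let $\Theta=\Theta_{L,J,D,D',B}$ be the set of parameters with $\|w\|_\infty\le B$ in which every matrix has operator norm at most $B$. Let $\widehat\theta$ be any minimizer over $\Theta$ of the average of $\cL_{f_\theta}$ over $n$ independent batches, and write $\widehat f=f_{\widehat\theta}$.

\begin{theorem}[Excess risk and sufficiency of the ERM]\label{thm:main}
Suppose that Assumption~\ref{ass:kernel} holds, $K\ge2$, and
\[
\beta\ge\beta_0:=\min\{\log(n\Bp),\,4\mone\log\Bp\}.
\]
There are $J_0=\tO(L)$, $D_0'=\mathcal O(\mb S)$, and $B_0=\tO(\mb\sqrt L)$ such that the following holds whenever $J\ge J_0$, $D'\ge D_0'$, and $B\ge B_0$. With $\Db=D+D'+1$ and probability at least $1-1/n$,
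\begin{equation}\label{eq:general}
\Excess_K(\widehat f)\le C(1+\beta)\min\Big\{1,\ \frac{LJ\Db^2\,\big(JL^2\log(\Db B)+\beta+\log n\big)}{n}\Big\}.
\end{equation}
In particular, for $\beta=\beta_0$ and any such $J=\tO(L)$, $D'=\tO(\mb SL^3)$, and $B=\tO(SL+\mb^2)$,
\begin{equation}\label{eq:rate}
\Excess_K(\widehat f)\le\tO\Big(\min\Big\{1,\frac{S^2L^{11}\mb^2}{n}\Big\}\Big)\le\tO\Big(\sqrt{\frac{S^2L^{11}\mb^2}{n}}\Big).
\end{equation}
Moreover, the learned encoders satisfy
\[
\Suff(\NN_\im)+\Suff(\NN_\tx)\le\Suff(\widehat f)\le\big(1+4e^{2\beta}/K\big)\Excess_K(\widehat f).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since $\mb\sqrt L\le\mb^2+L$, the sizes in \eqref{eq:rate} are admissible. They are the sizes in \cite[Theorem 5]{OLCM}, and the last two displays are the conclusions of that theorem.

\paragraph{Proof strategy of Theorem~\ref{thm:main}: a comparator that dominates the density ratio.}
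We build encoders that compute the posterior of the root to relative error $\mathcal O(1/n)$. They give a score $f_0$ in the class such that a multiple of $e^{f_0}$ dominates $r$ and has mean $1+\mathcal O(1/n)$. Exchangeability of the batch then shows that $\E\exp((\cL_{f_0}-\cL_f)/2)\le e^{2/n}$ for \emph{every} score $f$. For $f=f_\star$, this bounds the approximation error. For $f$ in a finite cover of the class, it supplies the variance bound in Bernstein's inequality.

\begin{remark}[The truncation level]
The main text of \cite{OLCM} leaves the truncation unspecified, and the level $4\mone\log\Bp$ is selected in the proof (Appendix~E.1.2 there). Our level $\beta_0$ equals it for large $n$ and is lower otherwise. Theorem~\ref{thm:main} also covers the original level, for which it gives
\[
\tO\Big(\mone\cdot\min\big\{1,\ S^2L^8\mb^2(L^3+\mone)/n\big\}\Big).
\]
This implies \eqref{eq:target} when $\mone$ is polylogarithmic or $n\ge\mone^4S^2L^{11}\mb^2$. In the remaining range it is no weaker than what the original argument yields, because both occurrences of $\mone$ arise there too, although its last display omits them. The sub-Gaussian parameter in Appendix~E.2 there is of order $\beta$. The Lipschitz estimate in Appendix~H.1 there is derived for $e^{f_\theta}$, and passing to $f_\theta$ costs a factor $e^\beta$. Choosing $\beta_0$ removes both losses for all $n$.
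\end{remark}

\section{Conclusion}

The sample complexity theorem for CLIP in the hierarchical model follows from three elementary facts: a sum-of-squares formula for the excess risk, a recursion for three sums of hat functions, and a likelihood ratio inequality. We have not revisited the separate theorems of \cite{OLCM} on diffusion models and vision-language models. Their networks use edge maps of the same form, so Lemma~\ref{lem:ff} may shorten those proofs as well.

\appendix

\section{Proof of Proposition~\ref{prop:suff}}\label{app:suff}

Both $\Excess_K(f)$ and $\Suff(f)$ are sums of two symmetric halves. It suffices to compare the first halves conditionally on the image $x$.

Let $y_1,\dots,y_K$ be independent draws from the text marginal, and put
\[
r_j=r(x,y_j),\qquad q_j=\P_f(y_j|x)/\P(y_j).
\]
These variables have mean one, are bounded away from zero, and are at most $M=c_1^2$. A bar denotes an average over $j\in[K]$. The contribution of $x$ to the sufficiency is $I=\E[r_1\log(r_1/q_1)]$. Given $x_1=x$, the texts in a batch have density $r_1$ with respect to our independent draws. By exchangeability, the contribution of $x$ to the excess risk is therefore
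\begin{equation}\label{eq:chain}
\Delta=\E\Big[r_1\log\frac{r_1/\bar r}{q_1/\bar q}\Big]=I-\E\Big[\bar r\log\frac{\bar r}{\bar q}\Big].
\end{equation}
The last expectation is a KL divergence, so $\Delta\le I$.

For the reverse bound, let $t\in[0,1]$, $\omega_j=q_j+t(r_j-q_j)$, and $g_j=(r_j-q_j)/\omega_j$. Then $\omega_j\le M$, $\E\omega_j=1$, and $\E[\omega_jg_j]=0$. Apply the identity
\[
a\log\frac ab-a+b=\int_0^1\frac{(1-t)(a-b)^2}{b+t(a-b)}\,{\rm d}t
\]
to both terms of \eqref{eq:chain}. This gives
\[
I=\int_0^1(1-t)\,\E[\omega_1g_1^2]\,{\rm d}t,\qquad
\Delta=\int_0^1(1-t)\,\E\Big[\overline{\omega g^2}-\frac{(\overline{\omega g})^2}{\bar\omega}\Big]{\rm d}t .
\]
Lagrange's identity reads $\sum_j\omega_j\sum_j\omega_jg_j^2-(\sum_j\omega_jg_j)^2=\sum_{i<j}\omega_i\omega_j(g_i-g_j)^2$. Hence
\[
\E\Big[\overline{\omega g^2}-\frac{(\overline{\omega g})^2}{\bar\omega}\Big]
=\frac{K-1}2\,\E\Big[\frac{\omega_1\omega_2(g_1-g_2)^2}{\omega_1+\dots+\omega_K}\Big]
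\ge\frac{K-1}{2M+K-2}\,\E[\omega_1g_1^2].
\]
In the last step, Jensen's inequality gives $\E[(\sum_j\omega_j)^{-1}\,|\,y_1,y_2]\ge(2M+K-2)^{-1}$, and expanding the square gives $\E[\omega_1\omega_2(g_1-g_2)^2]=2\E[\omega_1g_1^2]$. Integrating in $t$ yields $I\le(1+\frac{2M-1}{K-1})\Delta$.

Finally, if $\P_f(\cdot|x)$ depends on $x$ only through $\mathsf E_\im(x)$, then
\[
\E_x\KL\big(\P(\cdot|x)\,\|\,\P_f(\cdot|x)\big)=\Suff(\mathsf E_\im)+\E_x\KL\big(\P(\cdot|\mathsf E_\im(x))\,\|\,\P_f(\cdot|x)\big)\ge\Suff(\mathsf E_\im).
\]
Adding the same inequality for the text encoder completes the proof.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Overview}

We need two facts about the network class. They are proved in Appendices~\ref{app:attn} and~\ref{app:cover}.

\begin{lemma}[Encoders compute the posterior of the root]\label{lem:approx}
There are $J_0=\tO(L)$, $D_0'=\mathcal O(\mb S)$, and $2\le B_0=\tO(\mb\sqrt L)$ such that, whenever $J\ge J_0$, $D'\ge D_0'$, and $B\ge B_0$, some image encoder in the class satisfies
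\[
\big|\log\softmax(\NN(x))_s-\log\P(s|x)\big|\le\frac1{4n}\qquad\text{for all $x$ and all root states $s$.}
\]
The same holds for the text encoder.
\end{lemma}

\begin{lemma}[Covering the class]\label{lem:cover}
For $J\ge1$ and $B\ge2$, there is a set $\cN\subseteq\{f_\theta:\theta\in\Theta\}$ that contains a point within uniform distance $1/n$ of every $f_\theta$ and satisfies
\[
\log|\cN|\le CLJ\Db^2\big(JL^2\log(\Db B)+\beta+\log n\big).
\]
\end{lemma}

We also use Bernstein's inequality \cite[Theorem 2.10]{BLM} in the following form. If $|Z|\le b$ and $\bar Z$ is the average of $n$ independent copies of $Z$, then with probability at least $1-e^{-\lambda}$,
\begin{equation}\label{eq:bernstein}
\E Z-\bar Z\le\sqrt{2\lambda\,\E[Z^2]/n}+b\lambda/n .
\end{equation}

\subsection{Proof of the theorem from the two lemmas}

\paragraph{(a) Approximation error.}
The image and the text are independent given the root, so
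\[
r(x,y)=\sum_s\frac{\P(s|x)\P(s|y)}{\pi_s}\le\Bp .
\]
Also $r\ge\Bp^{-2\mone}$. Indeed, $r=\P(x|y)/\P(x)$ is a ratio of two mixtures of the numbers $\P(x|s)$, and changing $s$ changes only $m_1$ kernel factors, each by a ratio of at most $\Bp^2$.

Let $f_0$ be the score \eqref{eq:score} with the encoders of Lemma~\ref{lem:approx} and $w_s=1/(\Bp\pi_s)\in(0,1]$. The sum in \eqref{eq:score} is within a factor $e^{1/(2n)}$ of $r/\Bp$. It is at most $1$, so the truncation can only raise it to $e^{-\beta}$. The two cases in the definition of $\beta_0$ give $\Bp e^{-\beta}\le\max\{1/n,r\}$. Thus $\rho=\Bp e^{1/(2n)}e^{f_0}$ satisfies
\begin{equation}\label{eq:dominate}
r\le\rho\le e^{1/n}(r+1/n),\qquad\text{and so}\qquad\E_0\,\rho\le e^{2/n}.
\end{equation}
Here $\E_0$ denotes expectation when all images and texts are drawn independently from their marginals.

For any score $f$, put $Z_f=(\cL_f-\cL_{f_0})/2$. We claim that
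\begin{equation}\label{eq:central}
\E e^{-Z_f}\le e^{2/n}.
\end{equation}
By \eqref{eq:loss}, $Z_f$ is an average of $2K$ terms. By convexity and symmetry, it suffices to treat the term $T$ that compares $x_1$ with $y_1,\dots,y_K$. Write $r_j,\rho_j,q_j$ for the values of $r,\rho,e^f$ at $(x_1,y_j)$. Using $r_1\le\rho_1$ and then exchangeability,
\[
\E e^{-T}=\E_0\Big[r_1\,\frac{q_1/\bar q}{\rho_1/\bar\rho}\Big]\le\E_0\Big[q_1\,\frac{\bar\rho}{\bar q}\Big]=\E_0\,\bar\rho\le e^{2/n}.
\]
This proves \eqref{eq:central}. For $f=f_\star$, Jensen's inequality now gives $\Excess_K(f_0)=-2\E Z_{f_\star}\le4/n$.

\paragraph{(b) Generalization error.}
Every $f$ in the class has $|f|\le\beta$, so $|Z_f|\le4\beta$. For $z\le4\beta$ we have
\[
z^2\le(2+4\beta)(e^{-z}-1+z).
\]
This follows from $e^{-z}\ge(2-z)/(2+z)$ when $z\ge0$, and from $e^{-z}\ge1-z+z^2/2$ when $z\le0$. Since $e^{2/n}-1\le7/n$, inequality \eqref{eq:central} implies
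\[
\E[Z_f^2]\le(2+4\beta)(\E Z_f+7/n).
\]
Insert this into \eqref{eq:bernstein} with $\lambda=\log(n|\cN|)$, use $\sqrt{2ab}\le a/2+b$, and take a union bound. With probability at least $1-1/n$,
\[
\E Z_f\le2\bar Z_f+\frac{7+(4+16\beta)\lambda}n\qquad\text{for all }f\in\cN .
\]
Choose $f\in\cN$ with $\|f-\widehat f\|_\infty\le1/n$, so that $|Z_f-Z_{\widehat f}|\le2/n$ on every batch. Since $\widehat f$ minimizes the empirical loss, $\bar Z_{\widehat f}\le0$. With the expectation taken over a fresh batch, we conclude that
\[
\Excess_K(\widehat f)=2\E Z_{\widehat f}+\Excess_K(f_0)\le\frac{30+(8+32\beta)\lambda}n .
\]
We also have $\Excess_K(\widehat f)\le8\beta+4$, because $|Z_{\widehat f}|\le4\beta$. Together with Lemma~\ref{lem:cover}, these bounds give \eqref{eq:general}.

For the sizes in \eqref{eq:rate}, we have $LJ\Db^2=\tO(S^2L^8\mb^2)$, $JL^2\log(\Db B)=\tO(L^3)$, and $\beta_0=\tO(1)$. Since $\min\{1,t\}\le\sqrt t$, this proves \eqref{eq:rate}. The sufficiency bound is Proposition~\ref{prop:suff} with $c_1=e^\beta\ge\Bp$.\qed

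\subsection{The feed-forward layer}

Define the \emph{cost} of a ReLU network with layer matrices $W_j$ to be $\sum_j\log_2(2+\|W_j\|_{\rm op})$. We compose networks, and carry coordinates across layers, by means of $t=\ReLU(t)-\ReLU(-t)$. Up to constant factors, costs add under composition. Running $S$ copies side by side adds $\mathcal O(\log 2S)$ per layer. The next lemma shows that width and cost are all we need to track.

\begin{lemma}[Rescaling]\label{lem:rescale}
Suppose that a function with $k$ outputs is computed at width $d$ and cost $c$. For every $J\ge2c$, it is also computed with $J$ hidden layers of width $\max\{d,2k\}$ and matrices of operator norm at most $2$.
\end{lemma}

\begin{proof}
There are at most $c$ matrices. Let $\gamma_j=\max\{1,\|W_j\|_{\rm op}\}$. Divide the linear part of $W_j$ by $\gamma_j$ and its bias by $\gamma_1\cdots\gamma_j$. All norms are now at most $1$, and by homogeneity the output has been divided by $\prod_j\gamma_j\le2^c$. Split the output into its positive and negative parts. Use the remaining layers, of which there are at least $c$, to restore the scale by factors in $[1,2]$. Then subtract the two parts.
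\end{proof}

\begin{lemma}[Exponential and logarithm]\label{lem:explog}
Let $A\ge1$, let $N\ge1$ be an integer, and let $t_j=-A+2Aj/2^N$ for $0\le j\le2^N$. Let $\Exp$ on $[-A,A]$ and $\Log$ on $[e^{-A},e^A]$ be the piecewise linear interpolants of the points $(t_j,e^{t_j})$ and $(e^{t_j},t_j)$, respectively. Each is computed exactly by a ReLU network of width $\mathcal O(1)$ and cost $\mathcal O(A+N)$.
\end{lemma}

\begin{proof}
Let $(X(t),Y(t))$ be $(t,e^t)$ or $(e^t,t)$. Consider a grid $t_j=-A+j\eta$ on $[-A,A]$, and let $g$ be the interpolant of the points $(X(t_j),Y(t_j))$. Let $\varphi_j$ be the hat function that equals $Y'(t_j)$ at the knot $X(t_j)$ and vanishes at the other knots. Set $\varphi_j=0$ for indices off the grid. A superscript $+$ marks the same objects for mesh $\eta/2$.

At a new grid point $t=t_j+\eta/2$, define
\[
a=\frac{\varphi_j(X(t))}{Y'(t)},\qquad b=\frac{\varphi_{j+1}(X(t))}{Y'(t)},\qquad\kappa=\frac{Y(t)-g(X(t))}{Y'(t)} .
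\]
These ratios do not depend on $j$. With $\sigma=e^{\eta/2}$, the triple $(a,b,\kappa)$ equals
\[
\Big(\frac1{2\sigma},\ \frac\sigma2,\ 1-a-b\Big)\ \text{ for }\Exp,\qquad
\Big(\frac\sigma{\sigma+1},\ \frac1{\sigma+1},\ \frac{(a-b)\eta}2\Big)\ \text{ for }\Log .
\]
It follows that
\begin{equation}\label{eq:refine}
\varphi^+_{2j+1}=\min\Big\{\frac{\varphi_j}a,\frac{\varphi_{j+1}}b\Big\},\qquad
\varphi^+_{2j}=\varphi_j-a\varphi^+_{2j+1}-b\varphi^+_{2j-1},\qquad
g^+=g+\kappa\sum_j\varphi^+_{2j+1}.
\end{equation}
Indeed, the minimum vanishes outside $[X(t_j),X(t_{j+1})]$, and inside it is the minimum of a falling and a rising line that meet above $X(t)$ at height $Y'(t)$. The other two identities hold at every knot of the finer grid, and hence everywhere.

Now group the hat functions by index modulo $3$. For $i\in\mathbb Z/3\mathbb Z$, put $c_i=\sum_{j\equiv i}\varphi_j$ and $\tau_i=\sum_{j\equiv i}\varphi^+_{2j+1}$. On the cell $[X(t_j),X(t_{j+1})]$ we have $(c_j,c_{j+1},c_{j+2})=(\varphi_j,\varphi_{j+1},0)$. Therefore \eqref{eq:refine} gives the closed recursion
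\[
\tau_i=\min\Big\{\frac{c_i}a,\frac{c_{i+1}}b\Big\},\qquad
c^+_{2i}=c_i-a\tau_i-b\tau_{i-1}+\tau_{i+1},\qquad
g^+=g+\kappa(\tau_0+\tau_1+\tau_2).
\]
The term $\tau_{i+1}$ appears because $2j+1\equiv2i$ exactly when $j\equiv i+1$.

Since $\min\{u,v\}=u-\ReLU(u-v)$, the map $(g,c_0,c_1,c_2)\mapsto(g^+,c_0^+,c_1^+,c_2^+)$ has one hidden layer of constant width and weights $\mathcal O(e^\eta)$. Its cost is $\mathcal O(1+\eta)$. For $\eta=2A$, the four functions are affine with coefficients $\mathcal O(e^A)$. We start there and halve the mesh $N$ times. The meshes sum to at most $4A$, so the total cost is $\mathcal O(A+N)$.
\end{proof}

Fix a level $\ell$, and abbreviate $m=m_\ell$ and $\psi_\iota=\psi_\iota^{(\ell)}$. The edge maps of belief propagation are
\[
F_\iota(h)=\log(\psi_\iota e^h),
\]
with $\exp$ and $\log$ applied entrywise. We measure errors modulo constants, in the seminorm $\|h\|_\circ=\min_{c\in\R}\|h-c\mathbf1\|_\infty$. The map $F_\iota$ is monotone and commutes with adding constants, so it is $1$-Lipschitz in this seminorm. We also note that, for $i,j\in[m]$,
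\begin{equation}\label{eq:gap}
\langle p_m(i),p_m(j)\rangle=\cos\frac{2\pi(i-j)}m\quad\text{equals $1$ if $i=j$, and is at most $1-m^{-2}$ otherwise.}
\end{equation}

\begin{lemma}[One edge map]\label{lem:ff}
Let $0<\delta\le1/3$ and $A=\log(S\Bp^2/\delta)$. There is a ReLU network $\Phi$ of width $\mathcal O(mS)$ and cost $\mathcal O(A\log(2mS))$ such that, for all $h\in\R^S$ and $\iota\in[m]$,
\[
\Phi(h,p_m(\iota))\in[-A,A]^S,\qquad\|\Phi(h,p_m(\iota))-F_\iota(h)\|_\circ\le3\delta .
\]
The same holds for a network that receives a symbol $x\in[S]$ in place of $h$, where $x$ stands for the vector with $h_x=0$ and all other entries $-\infty$.
\end{lemma}

\begin{proof}
The network first subtracts $\max_ah_a$, which takes $\lceil\log_2S\rceil$ rounds of pairwise maxima. We may thus assume that $\max_ah_a=0$. It then forms $t=\max\{h,-A\}$. From a symbol, it forms this vector directly as $t_a=-A\min\{|x-a|,1\}$.

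Apply Lemma~\ref{lem:explog} with $N=\lceil\log_2(2A/\delta)\rceil=\mathcal O(A)$. The mesh is at most $\delta$, and $0$ is a grid point. So $z=\Exp(t)$ lies in $[0,1]^S$ and has an entry equal to $1$. The entries of each $\psi_jz$ therefore lie in $[1/\Bp,S\Bp]\subseteq[e^{-A},e^A]$. By \eqref{eq:gap}, one hidden layer of width $mS$ selects the correct kernel:
\[
\psi_\iota z=\sum_{j\in[m]}\ReLU\Big(\psi_jz-m^2S\Bp\big(1-\langle p_m(j),p_m(\iota)\rangle\big)\mathbf1\Big).
\]
The network outputs $\Log(\psi_\iota z)\in[-A,A]^S$. Each of these stages has width $\mathcal O(mS)$ and cost $\mathcal O(A\log(2mS))$.

There are three sources of error, and each changes the output by at most $\delta$. Replacing $h$ by $t$ raises each entry of $\psi_\iota e^h$, which is at least $1/\Bp$, by at most $S\Bp e^{-A}=\delta/\Bp$. By monotonicity, $|\log\Exp(u)-u|$ and $|\Log(u)-\log u|$ are each at most the mesh.
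\end{proof}

\subsection{Self-attention and error propagation (proof of Lemma~\ref{lem:approx})}\label{app:attn}

For a node $u$, let $h_u(s)$ be the log-probability of the observed leaves below $u$, given that $u$ has state $s$. At a leaf, this is the vector that Lemma~\ref{lem:ff} associates with its symbol. If $u$ is at level $\ell-1$ and has children $u\iota$, the product form of the model and Bayes' rule give
\begin{equation}\label{eq:bp}
h_u=\sum_{\iota\in[m_\ell]}F_\iota(h_{u\iota}),\qquad\P(\cdot|x)=\softmax(h_{\rm root}+\log\pi).
\end{equation}

\paragraph{The weights.}
Set
\[
\delta=\frac1{32nL\mb^L},\qquad A=\log\frac{S\Bp^2}\delta=\tO(L),\qquad\alpha=\mb^2\log\frac{2A\mb^L}\delta=\tO(\mb^2L).
\]
In block $\ell$, the feed-forward layer applies the network of Lemma~\ref{lem:ff} to $(\mathsf h^{(\ell)},p_{m_\ell}(v_\ell))$ and writes the result into $\mathsf q^{(\ell)}$. When $\ell=L$, it reads $x_v$ in place of $\mathsf h^{(\ell)}$. Let $W_K=W_Q$ be $\sqrt\alpha$ times the projection onto the position codes of levels $1,\dots,\ell-1$. Let $W_V$ copy $m_\ell\,\mathsf q^{(\ell)}$ into $\mathsf h^{(\ell-1)}$. By Lemma~\ref{lem:rescale}, these weights belong to the class with
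\[
J_0=\mathcal O(A\log(2\mb S))=\tO(L),\qquad D_0'=\mathcal O(\mb S),\qquad B_0=\sqrt\alpha\ge2\mb .
\]
Normalization leaves unwritten registers at zero and is invisible to $\|\cdot\|_\circ$, so we may ignore it.

\paragraph{The attention step.}
By \eqref{eq:gap}, the logit of token $v$ for token $u$ is $\alpha(\ell-1)$ if the two leaves have the same ancestor at level $\ell-1$. Otherwise it is smaller by at least $\alpha/\mb^2$. Thus $v$ attends uniformly to the leaves below that ancestor, apart from a total weight of at most $\mb^Le^{-\alpha/\mb^2}=\delta/(2A)$. The values $\mathsf q^{(\ell)}$ lie in $[-A,A]^S$, so their attention average is within $\delta$ of their uniform average over these leaves. Each child of the ancestor has the same number of leaves. If every token held the exact value of its edge map, $m_\ell$ times the uniform average would therefore be the sum in \eqref{eq:bp}.

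\paragraph{The errors.}
Let $\varepsilon_\ell$ be the largest $\|\cdot\|_\circ$-distance between the register $\mathsf h^{(\ell)}$ of a token, once written, and the vector $h_u$ of its ancestor $u$ at level $\ell$. Put $\varepsilon_L=0$. The feed-forward layer adds at most $3\delta$ to this error, and attention adds at most $\delta$ before multiplying by $m_\ell$. Hence
\[
\varepsilon_{\ell-1}\le\mb(\varepsilon_\ell+4\delta),\qquad\text{and so}\qquad\varepsilon_0\le4\delta L\mb^L=\frac1{8n}.
\]
Finally, let the output bias of the last feed-forward layer also write $\log\pi$ into $\mathsf h^{(0)}$. This adds $\mathcal O(A)$ to its cost and $S$ to its number of outputs. Then $\|\NN(x)-h_{\rm root}-\log\pi\|_\circ\le1/(8n)$. The map $\log\softmax$ is $2$-Lipschitz from $\|\cdot\|_\circ$ to $\|\cdot\|_\infty$, so the lemma follows from \eqref{eq:bp}.\qed

\subsection{The covering number (proof of Lemma~\ref{lem:cover})}\label{app:cover}

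We measure all arrays by their largest absolute entry, and put $G=\Db B\ge\max\{8,S\}$. Each weight matrix has at most $\Db$ columns and entries at most $B$, so it multiplies $\max\{1,\|\cdot\|\}$ by at most $G$. ReLU and averaging do not increase this quantity. Each skip connection, and the normalization, at most doubles its bound. One block therefore multiplies it by at most $8G^{J+2}\le G^{J+3}$. The embedding has entries at most $S$, so all tokens and hidden units are bounded by
\[
\Lambda=G^{(J+3)L+1}.
\]

Suppose that the weights and the inputs of a block each change by at most $\varepsilon$. A feed-forward matrix turns a discrepancy $\Delta$ into at most $G\Delta+\Db\Lambda\varepsilon$, so $Q$ changes by at most $\Lambda^C\varepsilon$. An attention logit is a sum of $D^3$ products of four numbers bounded by $\Lambda$, so it also changes by at most $\Lambda^C\varepsilon$. Differentiation gives
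\[
\|\softmax(a)-\softmax(a')\|_1\le2\|a-a'\|_\infty .
\]
The output of the block thus changes by at most $\Lambda^C\varepsilon$, whatever the number of tokens.

Iterate over the $L$ blocks, apply the softmax bound once more in \eqref{eq:score}, and use that $\log\circ\,\mathsf{trun}$ is $e^\beta$-Lipschitz. We obtain
\[
\|f_\theta-f_{\theta'}\|_\infty\le e^\beta\Lambda^{CL}\|\theta-\theta'\|_\infty\qquad\text{for }\theta,\theta'\in\Theta .
\]
There are at most $2L(J+4)\Db^2+S$ parameters, each in $[-B,B]$. Cut this cube into cells of side $(ne^\beta\Lambda^{CL})^{-1}$, and choose one point of $\Theta$ from each cell that meets $\Theta$. The corresponding scores form the required set $\cN$.\qed

\end{document}
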